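# A Product Form and the Lifetimes of Nash Equilibria in Stochastic Selfish Routing With Horizontal Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—A routing game with horizontal queues can have many Nash equilibria, and the static theory does not say which ones persist. We settle this for a stochastic model on an arbitrary network with one source and one sink. Drivers arrive in a Poisson stream and take quickest routes. Links release them with random headways whose hazard rates are given by the fundamental diagram, and queues do not spill from one link to another. We prove that this process has an explicit invariant measure, the exponential of the dual Beckmann potential. For vertical queues below capacity, this gives the exact stationary law of the travel time. As the number of vehicles grows, we determine the exponential order of the lifetime of every equilibrium that locally maximizes the potential. When horizontal queues have constant latency in free flow, a nondegenerate equilibrium lasts exponentially long if and only if the free-flow links it uses connect all the nodes it uses. For such queues on parallel networks, we find the smallest share of drivers that a leader must divert in order to decongest a link in subexponential time.**

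***Index Terms*—Horizontal queues, metastability, Nash equilibrium, product form, Stackelberg routing, transportation networks.**

## I. Introduction and Main Results

### A. Motivation and Related Work

A congested road carries less flow as its latency grows. Krichene, Reilly, Amin and Bayen [1] brought this effect into routing games through the HQSF latency class (horizontal queues, single-valued in free flow). On parallel networks they found multiple Nash equilibria and computed an optimal Stackelberg strategy, assuming that the followers reach the best one. They left open whether the equilibria are dynamically stable, how much compliance is needed to decongest a link, and what happens on other topologies. Later work treats mixed autonomy and learned controllers on parallel roads [2], [3].

More is known when congestion does not reduce flow. Como et al. [4] study stability under slowly adapting route preferences. For fluid vertical queues, Cominetti, Correa and Olver [5] prove convergence to a steady state, with extensions in [6], [7]. Their Lyapunov function is the dual objective of the static assignment problem [8], [9], and our potential is the same function written for a general fundamental diagram. These results concern deterministic dynamics and do not measure resistance to random fluctuations.

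Exact stationary laws for queueing networks go back to Burke [10] and Jackson [11], where routing ignores the queues. Bekker et al. [12] solve one- and two-server systems in which service depends on the waiting time. Gibbs laws also arise in static congestion games under logit choice [13], [14], where they come from errors in the choice of route. Metastability of loss networks is studied in [15].

We show that exact quickest-route choice also leads to a solvable model, on every single-commodity network. We know of no earlier result of this kind, even for vertical queues. The proof uses an exchange argument that adapts an idea of Adan, Bušić, Mairesse and Weiss [16] from bipartite matching to routes in a graph. The lifetime estimates use the path method of Holley and Stroock [17] and the principle that the symmetric Dirichlet form controls a nonreversible chain [18].

### B. Links and Nash Equilibria

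The network is a directed graph with a set $E$ of $N$ links, a source $s$, a sink $t\ne s$, and a demand $r>0$. Cycles and parallel links are allowed. Every node can be reached from $s$ and can reach $t$. A *route* is a simple path from $s$ to $t$.

*Definition 1: Discharge Function:* Link $e$ has a free-flow latency $a_e>0$ and a discharge function $f_e:[a_e,\infty)\to[0,\infty)$. We assume throughout that $f_e$ is continuous, bounded, positive on $(a_e,\infty)$, and that
$$G_e(y)=\int_{a_e}^{y}f_e\ \longrightarrow\ \infty\qquad\text{as } y\to\infty .$$

The value $f_e(y)$ is the flow of the link at latency $y$. There are three main examples.

- A *vertical queue* has constant $f_e$, equal to its capacity.
- We call a link *HQSF* if $f_e$ is strictly decreasing, and write $x_e^{\max}=f_e(a_e)$. The flux functions of [1] give such links, with $f_e$ the inverse of the congested latency. There $yf_e(y)$ is the number of vehicles on the link, which lies between two positive constants. Thus $G_e\to\infty$ and $f_e\to0$.
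- The Greenshields diagram has $f_e(y)$ proportional to $(y-a_e)/y^2$. It lies outside the class of [1].

A *state* is a latency vector $d\in\Omega=\prod_e[a_e,\infty)$. Topological terms are relative to $\Omega$, and distances between states use the maximum norm. Let $\pi_v(d)$ be the length of a shortest path from $s$ to $v$, and let $T(d)=\pi_t(d)$. A link is in *free flow* if $d_e=a_e$ and *congested* otherwise.

*Definition 2: Nash Equilibrium:* A state $d$ is a Nash equilibrium if some flow $x$ of value $r$ on its shortest routes satisfies $x_e=f_e(d_e)$ on congested links and $x_e\le f_e(a_e)$ on free-flow links.

On parallel HQSF networks this agrees with [1]. The *potential* is
$$\Phi(d)=rT(d)-\sum_eG_e(d_e).\tag{1}$$

### C. Model

A scale parameter $K>0$ converts one unit of flow into $K$ vehicles per unit time. The state $d$ lists the latencies offered to the current driver, who leaves $s$ at time $0$. The *slot* of a link $e=(v,w)$ is $\sigma_e=\pi_v(d)+d_e$, the earliest time at which the link can release this driver.

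*Definition 3: The Routing Chain:* A step from $d$ to the next state $d'$ is made as follows.

1. The driver takes a shortest route $P$, with ties broken by a fixed rule, and uses the slots on $P$.
2. A departure gap $A$ and headways $\xi_e$ are drawn independently, with
$$\Pr(A>y)=e^{-Kry},\qquad \Pr(\xi_e>y)=e^{-K[G_e(d_e+y)-G_e(d_e)]}.\tag{2}$$
3. The next driver leaves at time $L_s=A$ and can reach $w\neq s$ at time $L_w=\min_{e=(v,w)}\sigma'_e$, where
$$\sigma'_e=\begin{cases}\sigma_e&\text{if } e\notin P\text{ and }L_v+a_e\le\sigma_e,\\ \max(\sigma_e,L_v+a_e)+\xi_e&\text{otherwise.}\end{cases}\tag{3}$$
The new state is $d'_e=\sigma'_e-L_v$.

Thus a slot is *kept* if it is unused and still reachable, and is *renewed* otherwise. Since $a_e>0$, Dijkstra's algorithm determines $L$ uniquely, and $\pi_v(d')=L_v-A$.

Slots never move backward, so $L_v\ge\pi_v(d)$. No driver can reach a node ahead of an earlier driver, and each route choice is therefore a best response. For large $K$, a busy link with latency $y$ has nearly exponential headways of rate $Kf_e(y)$. For vertical queues, the model is exactly a network with Poisson service opportunities on each link (Section III).

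This dynamic model is ours, since [1] is static. It assumes that drivers know the slots and that a queue does not block other links.

### D. Main Results

*Theorem 1: Product Form:* For every network, all discharge functions as in Definition 1, and all $r,K>0$, the measure $\mu_K$ with density
$$e^{K\Phi(d)}=e^{KrT(d)}\prod_e e^{-KG_e(d_e)}$$
is invariant for the routing chain. A stationary distribution exists if and only if $\mu_K$ is finite. In that case it is unique and proportional to $\mu_K$, and under it the gaps between arrivals at the sink are independent exponentials of rate $Kr$.

The entire effect of selfish route choice on the invariant measure is the factor $e^{KrT}$.

Let $d^0,d^1,\dots$ be the successive states and let $\tau(B)=\min\{i:d^i\in B\}$. The chain *starts in $U$* if $d^0$ has a bounded density, supported in $U$ and independent of $K$. An event holds *with high probability* if its probability tends to $1$ as $K\to\infty$.

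*Theorem 2: Lifetimes:* Under the assumptions of Theorem 1, the following hold.

(i) Let $O$ be a compact set containing no local maximizer of $\Phi$, and let $\varepsilon>0$. If the chain starts in $O$, then $\tau(\Omega\setminus O)\le e^{\varepsilon K}$ with high probability.

(ii) Let $O$ be a neighborhood of a strict local maximizer. There are a smaller neighborhood $U$ and $c>0$ such that, starting in $U$, we have $\tau(\Omega\setminus O)\ge e^{cK}$ with high probability.

(iii) Let $d^*$ be a local maximizer and $I$ a compact interval with $T(d^*)$ in its interior. Put
$$B=\{d:T(d)\notin I\ \text{ or }\ \Phi(d)>\Phi(d^*)\},\qquad \Delta=\Phi(d^*)-\sup_\gamma\min_\gamma\Phi,$$
where $\gamma$ ranges over continuous paths from $d^*$ to $B$. For every $\varepsilon>0$ there is a neighborhood $U$ of $d^*$ such that, starting in $U$, with high probability
$$e^{K(\Delta-\varepsilon)}\le\tau(B)\le e^{K(\Delta+\varepsilon)}.$$

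Local maximizers are Nash equilibria (Proposition 1). In (iii), the lifetime ends when the travel time leaves $I$ or the chain finds a state of higher potential. Its exponent is the smallest drop in $\Phi$ needed for either event.

Call an equilibrium *stable* if every neighborhood of it satisfies the conclusion of (ii). Call it *unstable* if some compact neighborhood satisfies the conclusion of (i) for every $\varepsilon>0$. It is *nondegenerate* if its flow $x$ can be chosen positive on every link of every shortest route and below capacity on every free-flow link. Its *support* is then the subgraph formed by the links with $x_e>0$.

*Theorem 3: Stable Equilibria:* Suppose that all links are HQSF. Then every Nash equilibrium is either stable or unstable, and finitely many are stable. A nondegenerate equilibrium is stable if and only if the free-flow links of its support, with directions ignored, connect all nodes of the support.

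Thus the single free-flow link of [1] becomes, on a general network, a spanning tree of free-flow links.

## II. Nash Equilibria

### A. Equilibria and the Potential

Let $X(d)$ be the polytope of flows of value $r$ on the shortest routes of $d$. The feasible directions at $d$ form the cone $\mathcal C=\{y:y_e\ge0\text{ whenever }d_e=a_e\}$. Writing $f(d)=(f_e(d_e))_e$, the directional derivative of $\Phi$ is
$$\Phi'(d;y)=\min_{x\in X(d)}(x-f(d))\cdot y.\tag{4}$$

*Proposition 1:* A state $d$ is a Nash equilibrium if and only if $\Phi'(d;y)\le0$ for all $y\in\mathcal C$.

*Proof:* Definition 2 says that $X(d)-f(d)$ meets the polar cone of $\mathcal C$. If it does, (4) is nonpositive on $\mathcal C$. Otherwise, strict separation gives $y\in\mathcal C$ for which (4) is positive. ■

*Proposition 2: Local Maximizers:* If all links are HQSF, then $\Phi$ has finitely many local maximizers, all strict. A nondegenerate equilibrium is a local maximizer exactly under the connectivity condition of Theorem 3.

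*Proof:* The states in which a given route is shortest form a polyhedron, on which $\Phi$ is strictly convex. A local maximizer must be a vertex of one of these finitely many polyhedra. A nonstrict local maximizer would be a limit of other local maximizers, so all are strict.

The potential is strictly convex on an initial segment of each feasible ray from $d$. Also $\Phi(d+y)=\Phi(d)+\Phi'(d;y)+o(|y|)$. Hence $d$ is a local maximizer if and only if $\Phi'(d;y)<0$ for all nonzero $y\in\mathcal C$.

Let $d$ be nondegenerate, with flow $x$ and support $H$. Then $H$ is acyclic, contains every congested link, and its routes are exactly the shortest routes. We have
$$\Phi'(d;y)=\Big[\min_{x'\in X(d)}x'\cdot y-x\cdot y\Big]+(x-f(d))\cdot y,$$
and both terms are nonpositive. The second vanishes exactly when $y=0$ on all free-flow links.

Any route of $H$ can be given positive weight in a decomposition of $x$. So the first term vanishes exactly when all routes of $H$ have the same $y$-length. Equivalently, $y_{(v,w)}=p_w-p_v$ on $H$ for some function $p$ on its nodes. A nonzero $y$ with both properties exists if and only if some nonconstant $p$ is constant along the free-flow links of $H$. This happens exactly when those links fail to connect $H$. ■

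### B. Tight States

The *slack* of a link is the length of the shortest $s$–$t$ walk through it, minus $T(d)$. A link has zero slack exactly when it lies on a shortest route. A state is *tight* if all its congested links have zero slack. The tight states form a closed set $\Gamma$.

*Lemma 1: Tightening:*

(a) There is a continuous map $\rho:\Omega\to\Gamma$ that fixes $\Gamma$ and preserves $T$, such that $\Phi$ increases along the segment from $d$ to $\rho(d)$. Every local maximizer is tight.

(b) Let $O$ be compact and contain no local maximizer. For $d\in\Gamma\cap O$ and $h<\Phi(d)$, there is a path in $\Gamma\cap\{\Phi>h\}$ from $d$ to a point outside $O$.

*Proof:* (a) Go through the links in a fixed order, lowering $d_e$ by the smaller of $d_e-a_e$ and its current slack. Each operation is continuous, preserves $T$, and increases no slack, so the result $\rho(d)\le d$ is tight. On the segment, $T$ is constant by monotonicity. Hence $\Phi$ increases, strictly unless $\rho(d)=d$.

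(b) Let $W$ be the component of $\{\Phi>h\}$ containing $d$. It is open and path-connected, and $\rho(W)\subset W$. Suppose that $\rho(W)\subset O$. Apply $\rho$ to a maximizing sequence for $\Phi$ in $W$ and pass to a limit in $O$. This limit lies in $W$ and maximizes $\Phi$ there, a contradiction. So $\rho(y)\notin O$ for some $y\in W$. Apply $\rho$ to a path in $W$ from $d$ to $y$. ■

## III. The Product Form

A *step* is a triple $z=(d,A,\xi)\in\Omega\times\mathbb R_+\times\mathbb R_+^E$. It determines $d'$ and the delays $\delta_v=L_v-\pi_v(d)\ge0$. Define
$$A'=\delta_t,\qquad \xi'=d+\xi-d',\qquad \Theta(z)=(d',A',\xi').$$
Here $A'$ is the gap between the two drivers at the sink. By (3), for $e=(v,w)$,
$$\xi'_e=\begin{cases}\xi_e+\delta_v&\text{if the slot is kept},\\ \min(\delta_v,\,d_e-a_e)&\text{if it is renewed}.\end{cases}\tag{5}$$
Thus $\Theta$ maps steps to steps. It does not depend on $f$, $r$ or $K$, and it obeys the conservation laws
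$$d'+\xi'=d+\xi,\qquad T(d')-A'=T(d)-A.\tag{6}$$
We will show that $\Theta$ also preserves volume.

### A. Exchanging Trips Along a Route

Fix rates $c_e>0$. A *timetable* $\omega$ consists of independent Poisson processes on $\mathbb R$, one of rate $c_e$ for each link. A point $\sigma$ on $e=(v,w)$ is a *trip* that leaves $v$ at time $\sigma-a_e$ and reaches $w$ at time $\sigma$. A *journey* is a sequence of connecting trips, with waiting allowed at nodes.

A *timed route* $R$ is a route with nodes $v_0=s,\dots,v_k=t$ and links $e_1,\dots,e_k$, together with times $\theta_0,\dots,\theta_k$ satisfying $\theta_j-\theta_{j-1}>a_{e_j}$. It defines two sets of trips:

- $R^+$ has, on each $e_j$, the trip arriving at time $\theta_j$.
- $R^-$ has, on each $e_j$, the trip leaving at time $\theta_{j-1}$.

We call $R$ the *first route* of $\omega$ from time $\theta_0$ if $R^+\subset\omega$ and each $\theta_j$ is the earliest arrival time at $v_j$ from $(s,\theta_0)$. We call it the *last route* for deadline $\theta_k$ if $R^-\subset\omega$ and each $\theta_j$ is the latest time at which one can leave $v_j$ and reach $t$ by $\theta_k$. For a fixed starting time or deadline, these exist and are unique almost surely.

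Finally, $R$ is *unbeaten* in $\omega$ if no journey in $\omega$ leaves some $v_i$ at or after $\theta_i$ and reaches some $v_j$, $j>i$, before $\theta_j$.

*Lemma 2: Exchange:* For fixed $R$, the following are almost surely equivalent:

(a) $R$ is unbeaten in $\omega$.

(b) $R$ is the first route of $\omega\cup R^+$ from $\theta_0$.

(c) $R$ is the last route of $\omega\cup R^-$ for deadline $\theta_k$.

*Proof:* If $R$ is beaten, then some $\theta_j$ is not an earliest arrival time, so (b) fails.

Conversely, suppose that a journey in $\omega\cup R^+$ from $(s,\theta_0)$ reaches some $v_j$ before $\theta_j$. Take its first such visit, and let $v_i$ be the node of $R$ visited most recently before it. The journey leaves $v_i$ at or after $\theta_i$, so $i<j$. If the stretch between these visits contained a trip of $R^+$, it would consist of that trip alone and would end at time $\theta_j$. So the stretch lies in $\omega$ and beats $R$.

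This proves that (a) and (b) are equivalent. Reversing time and all links turns (b) into (c), and preserves (a) up to ties of probability zero. ■

*Lemma 3: Preservation of Volume:* The image of Lebesgue measure under $\Theta$ is Lebesgue measure.

*Proof:* For a driver leaving at time $\theta$, let $d_e(\omega,\theta)$ be the time from the earliest arrival at the tail of $e$ to the end of the first trip on $e$ that can then be boarded. Run Dijkstra's algorithm, revealing each link only when its tail is settled. This shows that $d=d(\omega,0)$ has independent coordinates $a_e+\mathrm{Exp}(c_e)$. Given $d$, the trips after the slots $\sigma_e$ remain independent Poisson processes.

Let $R$ be the first route from time $0$, and let $A\sim\mathrm{Exp}(1)$ be independent. The same exploration shows that $d'=d(\omega\setminus R^+,A)$ is obtained from $d$ by (3), with independent headways $\xi_e\sim\mathrm{Exp}(c_e)$. We claim that, for measurable $g\ge0$,
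$$\mathbb E\big[e^{T(d)}g(d',A')\big]=\mathbb E\big[e^{T(d)}g(d,A)\big].\tag{7}$$

We use the multivariate Mecke formula [19, Ch. 4]. For distinct links $e_1,\dots,e_k$ and measurable $H\ge0$, it states that
$$\mathbb E\sum_{\sigma_j\in\omega_{e_j},\ j\le k}H(\omega\setminus\sigma,\sigma)=\prod_jc_{e_j}\int\mathbb E\,H(\omega,\sigma)\,\mathrm d\sigma.$$
Write $c_P=\prod_{e\in P}c_e$, and let $\chi_R$ indicate that $R$ is unbeaten in $\omega$. By Lemma 2(b), the left side of (7) equals
$$\sum_Pc_P\int e^{\theta_k-A}\,\mathbb E\Big[\chi_R\,g\big(d(\omega,A),\,A+T(d(\omega,A))-\theta_k\big)\Big]\,\mathrm dA\,\mathrm d\theta_1\cdots\mathrm d\theta_k,$$
where $A>0$ and $R$ ranges over timed routes on $P$ with $\theta_0=0$. Shift all times by $-A$ and put $D(\omega)=d(\omega,0)$. The expression becomes
$$\sum_Pc_P\int_{\theta_0<0}e^{\theta_k}\,\mathbb E\Big[\chi_R\,g\big(D(\omega),\,T(D(\omega))-\theta_k\big)\Big]\,\mathrm d\theta_0\cdots\mathrm d\theta_k.$$

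Now fix $y=\theta_k$ and apply the Mecke formula in the other direction, to $\theta_0,\dots,\theta_{k-1}$. Let $R_y$ be the last route of $\omega$ for deadline $y$, and let $\omega_y=\omega\setminus R_y^-$. Lemma 2(c) gives
$$\int_{\mathbb R}e^{y}\,\mathbb E\Big[\mathbf 1\{R_y\text{ starts before }0\}\,g\big(D(\omega_y),\,T(D(\omega_y))-y\big)\Big]\,\mathrm dy.$$
The route $R_y$ starts before $0$ exactly when $T(D(\omega))>y$. In that case a driver leaving at time $0$ cannot board any trip of $R_y^-$, since doing so would lead to $t$ by time $y$. Hence $D(\omega_y)=D(\omega)=d$, and the expression equals
$$\mathbb E\int_{-\infty}^{T(d)}e^y\,g(d,T(d)-y)\,\mathrm dy.$$
This is the right side of (7).

Write (7) in terms of densities and replace $g(d,A)$ by $e^{A-T(d)}g(d,A)$. Using (6), we get
$$\int g(d',A')\,e^{-c\cdot(d+\xi)}\,\mathrm dz=\int g(d,A)\,e^{-c\cdot(d+\xi)}\,\mathrm dz$$
for every $c\in(0,\infty)^E$. When $g$ is the indicator of a bounded set, both sides are finite Laplace transforms in $c$. By uniqueness of Laplace transforms, the maps $(d',A',d+\xi)$ and $(d,A,d+\xi)$ send Lebesgue measure to the same measure. Since $d+\xi=d'+\xi'$, the lemma follows. ■

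### B. Proof of Theorem 1

Let $Q_K$ be the measure on steps obtained by weighting $d$ with $\mu_K$ and drawing $(A,\xi)$ from (2). Its density is
$$rK^{N+1}e^{K\Psi(z)}\prod_ef_e(d_e+\xi_e),\qquad \Psi(z)=r(T(d)-A)-\sum_eG_e(d_e+\xi_e).\tag{8}$$
By (6), this density is unchanged by $\Theta$. Lemma 3 then shows that $\Theta$ preserves $Q_K$. So $(d',A')$ is distributed as $\mu_K\otimes\mathrm{Exp}(Kr)$. This proves invariance and, by induction, the statement about gaps at the sink.

From any state, the event $A>\max_e\sigma_e$ has positive probability. On it, $d'=a+\xi$, which has positive density on the interior of $\Omega$. The chain is therefore irreducible with respect to Lebesgue measure. An irreducible chain with an invariant probability is recurrent, and its invariant $\sigma$-finite measure is unique up to a factor [20, Ch. 10]. This gives the remaining claims. ■

*Corollary 1: Stationary Laws:*

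(a) Suppose that $c_e=\inf f_e>0$ for all $e$, and that $r$ is below the minimum cut for the capacities $c_e$. Then a stationary law exists, and it concentrates on the global maximizers of $\Phi$ as $K\to\infty$.

(b) For vertical queues, this cut condition is also necessary for existence. When it holds, the stationary travel time has the law of $T_0$ reweighted by $e^{KrT_0}$, where $T_0$ is the $s$–$t$ distance for independent link lengths $a_e+\mathrm{Exp}(Kc_e)$.

(c) If all $f_e$ tend to $0$, there is no stationary law at any positive demand.

*Proof:* (a) Take a flow of value $r'>r$ within the capacities $c_e$. Then $r'T(d)\le c\cdot d$, so $\Phi(d)\le c\cdot a-(1-r/r')\,c\cdot d$. Finiteness follows, and Laplace's method gives concentration.

(b) The formula restates Theorem 1. A cut of capacity $\bar c$ gives $\Pr(T_0\ge y)\ge e^{-K\bar cy}$ for $y\ge0$. Hence $\mathbb Ee^{KrT_0}=\infty$ when $r\ge\bar c$.

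(c) The minimum of $\Phi$ on $[y,y+1]^E$ tends to infinity with $y$. ■

## IV. Lifetimes of Nash Equilibria

By Corollary 1(c), the flux functions of [1] admit no stationary regime, so the relevant question is how long an equilibrium lasts. In this section $K\ge1$, and constants $C$ do not depend on $K$. We call $\Psi(z)$ the *level* of the step $z$. By (6) and (8), it is at most $\Phi(d)$ and at most $\Phi(d')$.

### A. Steps of Low Level

*Lemma 4:*

(a) A step of level greater than $h$ stays in one component of $\{\Phi>h\}$.

(b) Let $O$ be compact, and start the chain in $\{\Phi\ge M_0\}$. The probability that one of the first $n$ steps starts in $O$ and has level at most $h$ is at most $CnK^Ne^{-K(M_0-h)}$.

*Proof:* (a) Consider the segments from $d$ to $d+\xi$ and from $d+\xi$ to $d'$. Every point $y$ on them satisfies $y\le d+\xi$ and $T(y)\ge\min(T(d),T(d'))\ge T(d)-A$. Thus $\Phi(y)\ge\Psi(z)$.

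(b) The initial law is at most $Ce^{-KM_0}\mu_K$. By invariance, so is the law of every $d^i$. Given $d$, the variable $K(\Phi(d)-\Psi)$ is a sum of $N+1$ independent unit exponentials. For $d\in O$, it follows that
$$\Pr(\Psi\le h\mid d)\le CK^Ne^{-K(\Phi(d)-h)}.$$
Integrate over $O$ and sum over the steps. ■

### B. Energy Estimates

Let $\mathsf P$ be the transition operator, and take norms and inner products in $L^2(\mu_K)$. For bounded measurable $u$ with compact support, invariance gives
$$\mathcal E_K(u):=\int\big(u(d')-u(d)\big)^2\,\mathrm dQ_K=2\langle u,u-\mathsf Pu\rangle.\tag{9}$$

*Lemma 5: Following a Path:* Let $\gamma$ be a path in $\Gamma\cap\{\Phi>h\}$, and let $U'$ be a neighborhood of its endpoint. There are a bounded neighborhood $U$ of its starting point, an integer $n$, and $p>0$ with the following property. For $K=1$ and any $d^0\in U$, with probability at least $p$ the first $n$ steps have level greater than $h$ and $d^n\in U'$.

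The proof is in Appendix A. Although this lemma concerns only $K=1$, the product form transfers it to every scale.

*Lemma 6:* In the setting of Lemma 5, if $u$ vanishes on $U'$, then
$$\int_Uu(y)^2\,\mathrm dy\le Ce^{-Kh}\mathcal E_K(u).$$

*Proof:* On the event of Lemma 5,
$$u(d^0)^2\le n\sum_{i<n}\big(u(d^{i+1})-u(d^i)\big)^2.$$
When $d^0$ is weighted by $\mu_1$, each step of the chain with $K=1$ has measure $Q_1$. Therefore
$$p\int_Uu^2\,\mathrm d\mu_1\le n^2\int_{\Psi>h}\big(u(d')-u(d)\big)^2\,\mathrm dQ_1.$$
By (8), $Q_1\le e^{-(K-1)h}Q_K$ on $\{\Psi>h\}$. The density of $\mu_1$ is bounded below on $U$. ■

States that are not tight are handled by looking one step backward.

*Lemma 7: Predecessors:* Let $O'$ be compact and disjoint from $\Gamma$, and let $\varepsilon>0$. There are $\kappa,c>0$ and boxes $Y(d')\subset[c,1]^{N+1}$ of volume at least $c$, depending measurably on $d'\in O'$, with the following property. Every step with $d'\in O'$ and $(A',\xi')\in Y(d')$ satisfies
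$$\Phi(d)\ge\Phi(d')+\kappa,\qquad \Psi\ge\Phi(d')-\varepsilon.$$

The proof is in Appendix B.

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2(i):* We first show that, for large $K$ and all bounded $u$ vanishing outside $O$,
$$\|u\|^2\le Ce^{\varepsilon K}\mathcal E_K(u).\tag{10}$$

For $d\in\Gamma\cap O$, apply Lemmas 1(b) and 6 with $h=\Phi(d)-\varepsilon/2$ and $U'=\Omega\setminus O$. Shrink the resulting neighborhood to an open one, $U_d$, on which $\Phi\le\Phi(d)+\varepsilon/2$. Then
$$\int_{U_d}u^2\,\mathrm d\mu_K\le Ce^{\varepsilon K}\mathcal E_K(u).$$
Finitely many of these neighborhoods cover $\Gamma\cap O$. The remainder $O'$ of $O$ is compact and disjoint from $\Gamma$.

Let $S$ be the set of steps described in Lemma 7. By Lemma 3,
$$\begin{aligned}c\int_{O'}u^2\,\mathrm d\mu_K&\le\int_Su(d')^2e^{K\Phi(d')}\,\mathrm dz\\&\le2e^{\varepsilon K}\int_S\big(u(d')-u(d)\big)^2e^{K\Psi}\,\mathrm dz+2e^{-\kappa K}\int_Su(d)^2e^{K\Phi(d)}\,\mathrm dz.\end{aligned}$$
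By (6), on $S$ the factors $f_e(d_e+\xi_e)$ are bounded away from zero, and $(A,\xi)$ is bounded. So the right side is at most $Ce^{\varepsilon K}\mathcal E_K(u)+Ce^{-\kappa K}\|u\|^2$. Adding the estimates and absorbing the last term proves (10).

Let $\mathsf P_O$ be the operator of the chain killed on leaving $O$, and let $\mathsf H=(\mathrm{Id}+\mathsf P_O)/2$. Invariance gives $\|\mathsf P_O\|\le1$. By (9) and (10),
$$\|\mathsf Hu\|^2\le\tfrac12\big(\|u\|^2+\langle u,\mathsf P_Ou\rangle\big)\le\big(1-e^{-\varepsilon K}/C\big)\|u\|^2.$$
The functions $\mathsf P_O^j\mathbf 1_O$ decrease with $j$, so $\mathsf P_O^n\mathbf 1_O\le\mathsf H^n\mathbf 1_O$. Since $\Phi$ is bounded on $O$,
$$\Pr\big(\tau(\Omega\setminus O)>n\big)\le e^{CK}\big(1-e^{-\varepsilon K}/C\big)^{n/2}.$$
This tends to zero for $n=\lfloor e^{2\varepsilon K}\rfloor$, and $\varepsilon$ was arbitrary. ■

*Proof of Theorem 2(ii):* Choose a closed ball in $O$, centered at the maximizer $d^*$, on whose boundary $\Phi\le h<\Phi(d^*)$. The component of $\{\Phi>h\}$ containing $d^*$ lies inside this ball. Take a smaller ball $U$ on which $\Phi\ge M_0>h$. Lemma 4 gives the claim for any $c<M_0-h$. ■

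*Proof of Theorem 2(iii):* Put $M=\Phi(d^*)$ and $h=M-\Delta$. The set
$$O=\{d\notin B:\Phi(d)\ge h-2\varepsilon\}$$
is compact, because $B$ is open, $T$ is bounded outside $B$, and $G_e\to\infty$. Take a ball $U\subset O$ around $d^*$ on which $\Phi\ge M-\varepsilon/2$.

*Lower bound.* We may assume $\Delta>\varepsilon$, since $\tau(B)\ge1$. The component of $\{\Phi>h\}$ containing $U$ misses $B$, by the definition of $\Delta$. Reaching $B$ therefore requires a step from $O$ of level at most $h$. By Lemma 4, the probability of such a step among the first $e^{K(\Delta-\varepsilon)}$ is at most $CK^Ne^{-\varepsilon K/2}$.

*Upper bound.* Choose a path from $d^*$ to $B$ on which $\Phi>h-\varepsilon/2$. Since $\rho(B)\subset B$ and $\rho(d^*)=d^*$, we may take it in $\Gamma$. Shrink $U$ so that Lemma 6 applies with $U'=B$. Define
$$q=e^{-K(\Delta+3\varepsilon/4)},\qquad u(d)=\mathbb E_d\big[1-(1-q)^{\tau(\Omega\setminus O)}\big].$$
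Then $u=0$ outside $O$, and $u-\mathsf Pu=q(1-\mathsf Pu)\le q$ on $O$. By (9), $\mathcal E_K(u)\le2q\,\mu_K(O)\le Cqe^{KM}$. Lemma 6 now gives
$$\int_Uu(y)^2\,\mathrm dy\le Ce^{-K(h-\varepsilon/2)}\,q\,e^{KM}=Ce^{-\varepsilon K/4}.$$
For $n=\lfloor e^{K(\Delta+\varepsilon)}\rfloor$ we have $(1-q)^n\to0$, and hence
$$\Pr\big(\tau(\Omega\setminus O)>n\big)\le\frac{\mathbb E\,u(d^0)}{1-(1-q)^n}\longrightarrow0.$$
A step that leaves $O$ without entering $B$ has level below $h-2\varepsilon$. By Lemma 4(b), the probability of such a step among the first $n$ is at most $CK^Ne^{-\varepsilon K/2}$. Thus $\tau(B)\le n$ with high probability. ■

*Proof of Theorem 3:* By Proposition 2, the local maximizers are finitely many and strict. They are stable by Theorem 2(ii). Any other equilibrium has a compact neighborhood that contains none of them, and is unstable by Theorem 2(i). Proposition 2 gives the connectivity criterion. ■

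## V. Stackelberg Routing on Parallel Networks

Consider parallel HQSF links with $a_1<\dots<a_N$. A tight state is determined by its travel time $T\ge a_1$, through $d_n=\max(a_n,T)$. Its potential $\varphi(T)$ satisfies, away from the points $a_n$,
$$\varphi'(T)=r-F(T),\qquad F(T)=\sum_{n:\,a_n<T}f_n(T).$$
The function $F$ decreases between consecutive free-flow latencies. At $a_k$ it jumps up by $x_k^{\max}$ from the value
$$r_k=\sum_{n<k}f_n(a_k),$$
which is the sum of the $k$-congestion flows of [1].

By Lemma 1(a), local maximizers of $\Phi$ correspond to those of $\varphi$. The stable equilibria are therefore exactly the single-link-free-flow equilibria with
$$r_k<r<r_k+x_k^{\max}.\tag{11}$$
Every congested equilibrium is unstable.

The lifetime exponents are areas between the graph of $F$ and the level $r$. For example, take one link with a triangular diagram, so that $f(y)=J/(y+b)$, where $J$ is its jam storage and $b>0$. At load $\nu=r/x^{\max}<1$, and for $I$ containing the latency of the congested equilibrium, the free-flow equilibrium has exponent
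$$\Delta=J(\nu-1-\log\nu).$$

Now suppose that each driver is compliant independently with probability $\alpha<1$, and that a leader diverts the compliant drivers to roads outside the network. The chain then runs with demand $(1-\alpha)r$. Say that the travel time *falls quickly below $\theta$* if, starting in a small enough neighborhood of the original equilibrium, it does so within $e^{\varepsilon K}$ steps with high probability, for every $\varepsilon>0$.

*Corollary 2: Minimal Compliance:*

(a) Consider the equilibrium (11) with $k\ge2$, and let $a_{k-1}<\theta<a_k$. The travel time falls quickly below $\theta$ if and only if
$$\alpha\ge1-r_k/r.$$

(b) Consider a congested equilibrium on links $1,\dots,k$ with latency $T^*$, and let $a_k<\theta<T^*$. The travel time falls quickly below $\theta$ for every $\alpha\in(0,1)$.

*Proof:* Define $\Phi$ and $\varphi$ with the reduced demand. In (a), if $\alpha<1-r_k/r$, then (11) still holds and the equilibrium remains stable.

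In the remaining cases, let $T^*$ be the latency of the original equilibrium. Then $\varphi$ is strictly decreasing on a neighborhood of $[\theta,T^*+\eta]$ for some $\eta>0$. Choose $h$ with $\varphi(T^*+\eta)<h<\varphi(T^*)$, and put
$$O=\{\theta\le T\le T^*+\eta,\ \Phi\ge h\}.$$
This compact set contains no local maximizer, so the chain leaves it within $e^{\varepsilon K}$ steps with high probability. For small $\varepsilon$, Lemma 4 shows that with high probability it is then still in its initial component of $\{\Phi>h\}$. That component lies in $\{T<T^*+\eta\}$, because $\Phi(d)\le\varphi(T(d))$. The exit is therefore into $\{T<\theta\}$. ■

## VI. Summary and Concluding Remarks

For the routing chain on any single-commodity network, the static potential determines the invariant measure exactly and the lifetimes of its local maximizers to exponential order. For HQSF links, stability of a nondegenerate equilibrium reduces to connectivity of its free-flow links. Within this model, these results answer the stability question of [1] on all topologies. They answer its decongestion question on parallel networks, for a leader who diverts traffic.

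The proof of the exact formula uses Poisson demand and the headway law (2). We have not treated spillback, several source–sink pairs, or compliant drivers who share links with selfish ones while following slower routes. In the last two settings drivers can overtake one another, so the exchange argument would have to change.

## Appendix

### A. Proof of Lemma 5

We first prove a local statement.

*Claim:* There are $n_0$ and $C$, depending only on $N$, with the following property. Let $y\in\Gamma$, $|d^0-y|\le2\eta$ and $\zeta=\eta/C$. One can confine each random draw to an interval of length $\zeta$ in $[\zeta,C\eta]$, determined by the earlier draws, so that the next $n_0$ states stay within $C\eta$ of $y$ and the last is within $\eta$.

Measure all times from the departure of the first driver. For $e=(v,w)$, define the targets
$$\lambda_v=(2N+3)\eta+\pi_v(y),\qquad b_e=\lambda_v+y_e.$$
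Then $b_e\ge\lambda_w$, with equality along the shortest paths of $y$. Initially every slot and every earliest arrival time is below its target, by at most $(4N+5)\eta$.

Require the first gap to lie in $\lambda_s+[\zeta,2\zeta]$, and later gaps in $[\zeta,2\zeta]$. Reveal the headways in Dijkstra order. Require each renewed slot to fall in
$$\max(b_e,\sigma_e,L_v+a_e)+[\zeta,2\zeta],$$
and require $\xi_e\in[\zeta,2\zeta]$ for kept slots.

*The targets are overshot by little.* Let $X\ge0$ be the largest amount by which a slot or an earliest arrival time exceeds its target. In the next step,
$$L_s-\lambda_s\le X+2\zeta,\qquad \sigma'_e-b_e\le\max(X,L_v-\lambda_v)+2\zeta.$$
Induction along the shortest paths of $y$ shows that $X$ grows by at most $2(N+2)\zeta$ per step. If $C\ge2(N+2)n_0$, then $X\le\eta$ throughout. Times never decrease, so the claimed bounds on the draws and on the intermediate states hold for large $C$.

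*Every link congested in $y$ is renewed.* Let $y_e>a_e$, and suppose that the slot of $e$ is kept throughout. Since $y$ is tight, a shortest route of $y$ passes through $e$ and continues from its head through nodes $w_0,\dots,w_l=t$. Define
$$k_0=0,\qquad k_{j+1}=k_j+2+2N(k_j+1).$$
We show by induction that every driver considered has $L_{w_j}\le\lambda_{w_j}+k_j\zeta$. For $j=0$, this follows from $L_{w_0}\le\sigma_e<b_e=\lambda_{w_0}$.

Assume the bound for $j$. Each driver who passes $w_j$ uses a distinct slot on an incoming link. The renewed slots of such a link are at least $\lambda_{w_j}+\zeta$ and at least $\zeta$ apart. Counting the initial slots as well, at most $N(k_j+1)$ drivers pass $w_j$.

Let $g$ be the link of the route from $w_j$ to $w_{j+1}$. When an unused slot of $g$ is renewed, the new slot is at most $b_g+(k_j+2)\zeta$. When a used slot $\sigma_g$ is renewed, the new one is at most $\max(\sigma_g,b_g+k_j\zeta)+2\zeta$, and this happens at most $N(k_j+1)$ times. So the slot of $g$ never exceeds $b_g+k_{j+1}\zeta$. As $b_g=\lambda_{w_{j+1}}$, the induction is complete.

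Every driver passes $t$, so there are at most $N(k_N+1)$ drivers. Taking $n_0$ larger than this gives a contradiction.

*The last state is close to $y$.* At the end, links with $y_e>a_e$ have $\sigma_e\ge b_e$, and the others have $\sigma_e\ge L_v+y_e$. Induction in increasing order of $L_v$ gives $L_v\ge\lambda_v$ and $\sigma_e\ge b_e$ everywhere. Thus
$$d_e-y_e=(\sigma_e-b_e)-(L_v-\lambda_v)\in[-\eta,\eta].$$
This proves the claim.

To prove the lemma, choose finitely many points along $\gamma$, including both ends, with consecutive distances at most $\eta$. Let $U$ be the $\eta$-ball around the first, and apply the claim to each point in turn. For small $\eta$, all steps have level greater than $h$ and the final state lies in $U'$. The states remain in a compact set, on which the densities in (2) with $K=1$ are bounded below on $[\zeta,C\eta]$. Each of the finitely many requirements therefore has conditional probability bounded below. ■

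### B. Proof of Lemma 7

By compactness, there is $\eta>0$ such that every $d'\in O'$ has a link $e=(v,w)$ with $d'_e-a_e\ge\eta$ and slack at least $\eta$. Choose such a link by a fixed rule, together with a shortest path $u_0=s,\dots,u_k=v$ for $d'$. Let $Z$ consist of the links of this path and $e$.

For small $\beta\le\min(\eta,1)/2$, define $Y(d')$ by
$$\xi'_g\in\Big[\frac{\beta}{4N},\frac{\beta}{2N}\Big]\ \ (g\in Z),\qquad \xi'_g\in[\beta,2\beta]\ \ (g\notin Z),\qquad A'\in[\beta,2\beta].$$
Take any step with this $d'$ and with $(A',\xi')\in Y(d')$. Let $P$ be the route of its driver. We show that
$$A+\sum_g(d'_g-d_g)^+\ge\eta/2.\tag{12}$$

*Case 1: $e\in P$.* The length of $P$ is at least $T(d')+\eta$ under $d'$. Under $d$ it is $T(d)\le T(d')+A$, by (6). This gives (12).

*Case 2: $e\notin P$.* Let $j$ be the largest index with $u_j$ on $P$. If $u_j=t$, then $\delta_{u_j}=A'\ge\beta$. Otherwise $P$ leaves $u_j$ by a link outside $Z$. The slot of that link is renewed, so (5) again gives $\delta_{u_j}\ge\beta$.

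Now follow $Z$ from $u_j$. If $g\in Z$ leaves $u_i$ and $\delta_{u_i}>\xi'_g$, then (5) forces $d_g=a_g+\xi'_g$. For $i<k$, this yields
$$\delta_{u_{i+1}}\ge(L_{u_i}+d'_g)-(\pi_{u_i}(d)+d_g)\ge\delta_{u_i}-\xi'_g.$$
Since $k\le N-1$, the delays stay above $\beta/2$, and the argument applies to every remaining link of $Z$. In particular $d_e=a_e+\xi'_e$, so $d'_e-d_e\ge\eta/2$. This proves (12).

By (6),
$$\Phi(d)-\Phi(d')=r(A-A')+\sum_g\big[G_g(d'_g)-G_g(d_g)\big].$$
By (12), either $A$ or some $d'_g-d_g$ is at least $\eta/(2N+2)$. The $G_g$ are strictly increasing and $O'$ is compact, so the corresponding contribution is at least some $2\kappa>0$ that does not depend on $\beta$.

Since $d\le d'+\xi'$, the negative contributions total at most $C_0\beta$, where $C_0=2(r+\sum_g\sup f_g)$. By (6) and (8), we also have $\Psi\ge\Phi(d')-C_0\beta$. Choosing $C_0\beta\le\min(\kappa,\varepsilon)$ and $c=(\beta/4N)^{N+1}$ completes the proof. ■
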